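# A PRECISION STAIRCASE FOR THE CONTINUATION STATE OF WIDE-WINDOW LOCAL-ATTENTION DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local-attention decoder with $L$ layers, width $d$, and window $w$ carries information across about $Lw$ positions. The analysis of Cache Complete Cone Prefill shows, under injectivity conditions, that an exact continuation state needs about $Lwd$ real coordinates. We determine how much of this bound survives when future logits may be wrong by $w^{-\tau}$. We fix the weights and depth, let $w$ grow, and allow $H$ decoding steps, with $H$ at least polylogarithmic in $w$. For every bias-free pre-normalized softmax decoder on bounded inputs,
$$(t+o(1))\,d\min(H,w)\ \text{ coordinates suffice},\qquad t=\min(L,\lfloor\tau\rfloor).$$
For real-valued prompt rows, noninteger $\tau$, and almost every choice of weights, no continuous encoding is asymptotically smaller. This lower bound needs mild width and vocabulary conditions and $td\le Ld_{\rm kv}$, where $d_{\rm kv}$ is the value width; the last condition is automatic for ordinary multihead attention. We also find the optimal number of bits under the same conditions. In this regime, each additional $\log_2 w$ bits of logit precision costs one more window of state, and the exact bound applies only at precision about $w^{-L}$.

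## 1 INTRODUCTION

Once a prompt has been processed, a decoder needs only a state from which later logits can be computed. Those logits are consumed at finite precision. How large must the state be for a given precision and a given number of decoding steps?

Anonymous (2027) studies the exact version of this question in the analysis of Cache Complete Cone Prefill (C3P). Write $\rho=w-1$. For one layer with fixed keys, Theorem 3 of that work shows that values become individually necessary as they expire from the window. For a stack whose layers are injective in their oldest input, its Theorem 4 shows that $L\rho$ decoding steps require $L\rho d$ coordinates. The dependency cone is then also an information boundary. The authors propose compact states for bounded generation as a further direction.

Neither theorem covers a positive error. One might expect old inputs simply to fade, so that the prompt could be truncated. They need not fade: for typical fixed weights, the oldest window of the cone moves a logit by an amount bounded below independently of $w$ (Proposition 1).

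We show that their *detail* fades. If a few aggregates of the true keys and values are stored, the remaining uncertainty shrinks by a factor of nearly $w$ each time it crosses a window. A matching lower bound gives a product law (Corollary 1):
$$\text{state dimension}\ \approx\ \underbrace{d}_{\text{width}}\times\underbrace{\min(H,\rho)}_{\text{rows that expire}}\times\underbrace{\min\Big(L,\Big\lfloor\frac{\log(1/\varepsilon)}{\log w}\Big\rfloor\Big)}_{\text{windows resolved at error }\varepsilon}.$$

Our contributions, for fixed weights and growing windows, are:

- **Small states for all weights.** We construct a state of the displayed size, for horizons at least polylogarithmic in $w$. Decoding from it replays only the retained positions (Section 2).
- **A matching lower bound.** For real-valued prompt rows and noninteger $\tau$, an explicit rank condition rules out every asymptotically smaller continuous encoding. It requires neither small weights nor fixed keys, and it holds generically in a stated range that includes grouped-query attention (Section 3).
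- **The optimal bit count.** Under the same rank condition, we determine the leading term of the state length in bits, without any continuity assumption (Sections 2 and 3).

## 2 Continuation State at Finite Precision

We first specify the decoder and the required accuracy. We then split each attention window into a part that can be summarized and two short edges.

### 2.1 Decoders and Sufficient States

Let $\mathcal N(\mathbf y)=\mathbf y/\sqrt{\epsilon_0+\|\mathbf y\|_2^2/d}$, with $\epsilon_0>0$. In layer $\ell$, put $\mathbf r_i=\mathcal N(\mathbf h_{\ell-1,i})$. Each head, of width $d_h$, computes
$$\mathbf q_i=R^iW_Q\mathbf r_i,\quad \mathbf k_i=R^iW_K\mathbf r_i,\quad \mathbf v_i=W_V\mathbf r_i,\quad 
\mathbf o_i=\frac{\sum_{m=i-\rho}^{i}e^{\mathbf q_i^\top\mathbf k_m}\mathbf v_m}{\sum_{m=i-\rho}^{i}e^{\mathbf q_i^\top\mathbf k_m}}.$$
The fixed orthogonal matrix $R$ gives rotary positions, and $R=I$ is allowed. Heads may share keys and values in equal groups. The total query width is $d$ and the total value width is $d_{\rm kv}$. The layer output is
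$$\mathbf h_{\ell,i}=T_\ell\Big(\mathbf h_{\ell-1,i}+\sum_{\rm heads}W_O\mathbf o_i\Big),\qquad 
T_\ell(\mathbf y)=\mathbf y+W_2\big[\mathrm{SiLU}(W_1\mathcal N(\mathbf y))\odot W_3\mathcal N(\mathbf y)\big],$$
with feed-forward width $d_{\rm ff}$. The logits are $G(\mathbf h_{L,i})=W_U\mathcal N(\mathbf h_{L,i})$. Gains and the attention scale are absorbed into the matrices. Since $\mathcal N$ is bounded, all scores are bounded in magnitude by some $\beta$ that depends only on the model.

As in the dimension results for C3P, prompt rows vary continuously: a prompt is a point of $[-1,1]^{nd}$ with $n\ge L\rho$. Continuations are token strings, and token $a$ has embedding $\mathbf e_a$.

**Definition 1** (Sufficient encoding at error $\varepsilon$)**.** *An encoding of prompts is $\varepsilon$-sufficient if some rule, given the encoding and any continuation of length at most $H$, returns every continuation logit to within $\varepsilon$. Let $D(\varepsilon)$ be the fewest real coordinates of a continuous such encoding. Let $\mathrm{Bits}(\varepsilon)$ be the shortest fixed length of a binary one.*

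Throughout, the weights, the depth, and $\tau>0$ are fixed while $w\to\infty$. Both $n$ and $H$ may depend on $w$. We write
$$\varepsilon=w^{-\tau},\qquad h=\min(H,\rho),\qquad B=\lceil(\log w)^{d_h+1}\rceil,\qquad \theta=B/w,$$
and assume $h\ge B$.

### 2.2 Windows, Blocks, and Edges

For $1\le p\le\rho$, let $(j,p)$ denote position $n-j\rho+p$, the *offset* $p$ of *window* $j$. Window 1 holds the native cache, and window 0 starts the continuation. A layer-$\ell$ row in prompt window $j$ can affect the future only if $\ell+j\le L$. We consider only such rows, none of which has an attention window cut off by the prompt start.

Call the offsets $P=\{1,\dots,h\}$ *active*. Cut $P$ into $O(h/B)$ intervals of length at most $B$, called *blocks*. Each maximal interval of inactive offsets forms one further block. Every window uses the same partition.

An active row $(j,p)$ attends to $(j+1,p),\dots,(j+1,\rho)$ and $(j,1),\dots,(j,p)$. These positions consist of:

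- the *trailing edge*, namely $(j+1,p')$ for $p'\ge p$ in the block of $p$;
- the *leading edge*, namely $(j,p')$ for $p'\le p$ in that block;
- whole blocks between the edges.

Each edge has at most $B$ rows, all active. A whole block enters the softmax denominator and numerator only through its *profile*
$$\frac1w\sum_{m\in\text{block}}e^{\mathbf q^\top\mathbf k_m}(1,\mathbf v_m)=\sum_{\nu}\frac{\mathbf q^\nu}{\nu!}\,\mu_\nu,\qquad 
\mu_\nu=\frac1w\sum_{m\in\text{block}}\mathbf k_m^\nu\,(1,\mathbf v_m), \tag{1}$$
where $\nu$ is a multi-index. The *moments* $\mu_\nu$ of degree $o(\log w)$ determine the profile far more accurately than $\varepsilon$ (Lemma 2).

### 2.3 Replay with Block Moments

Table 1 gives the encoding and its decoder.

Table 1: **Store moments, then replay the active rows.**

| Stage | Operation |
|---|---|
| Summarize | Store the low-degree moments of every block in windows $1,\dots,\min(t+1,L)$, for each layer and head. |
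| Keep inputs | Store the active input rows of windows $1,\dots,t$. |
| Replay | Recompute those positions layer by layer. Use stored moments for whole blocks and replayed rows for edges. Use zero rows for edges in window $t+1$. |
| Decode | Read prompt positions in the same way, and read continuation positions directly. |

**Theorem 1** (State sufficient at a given precision)**.** *Let $t=\min(L,\lfloor\tau\rfloor)$. For every decoder of Section 2.1,*
$$D(\varepsilon)\le(t+o(1))\,dh,\qquad 
\mathrm{Bits}(\varepsilon)\le\Big(\sum_{j=1}^{t}(\tau-j)+o(1)\Big)\,dh\log_2w. \tag{2}$$
*Decoding replays at most $Lth$ prompt rows.*

The moments come from the true computation, so replay errors cannot pass through whole blocks. An error reaches the next window only through a trailing edge, which has attention mass $O(\theta)$. The missing rows of window $t+1$ must cross $t+1$ such edges to reach a logit (Appendix A.2).

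For example, take two layers and $H\ge2\rho$. Discard the inputs of window 2 but keep the moments. The replayed layer-1 rows of window 1 then have error $O(\theta)$. Layer 2 reads only one edge of those rows, so every future logit has error $O(\theta^2)$, up to the moment accuracy. One window of inputs thus gives accuracy nearly $w^{-2}$, even when exact decoding needs both.

### 2.4 Truncation and Sampling

The moments occupy only $o(h)$ coordinates, but the retained inputs alone would not suffice.

**Proposition 1** (The oldest window has constant influence)**.** *For almost every choice of weights there is $c>0$ such that, for all large $w$, two prompts differing only in window $L$ give a first continuation logit differing by at least $c$.*

The number of moments grows quickly with the head width. Sampling avoids this dependence, at the price of a weaker contraction per window.

**Proposition 2** (A sampled state)**.** *Let $0\le t<L$ and $1\le K\le w$. Keep all inputs of windows $1,\dots,t$. In every layer, keep the keys and values at each position of windows $1,\dots,t+1$ independently with probability $K/w$. For any prompt and continuation chosen independently of the sample, this state gives each logit with root-mean-square error at most $C^LK^{-(t+1)/2}$. Here $C$ is bounded by a fixed polynomial in $d$, $d_{\rm ff}$, $e^\beta$, $1/\epsilon_0$, and the norms of the weights.*

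## 3 Information That Survives Rounding

We next ask whether a different encoding could beat Theorem 1. The answer depends on a finite matrix that does not involve $w$ or the query and key weights.

**Routes through the stack.** Define
$$A_\ell=\epsilon_0^{-1/2}\sum_{\text{heads of layer }\ell}W_OW_V,\qquad 
E_{\ell,k}=\sum_{1\le\ell_1<\dots<\ell_k\le\ell}A_{\ell_k}\cdots A_{\ell_1},\qquad E_{\ell,0}=I.$$
Let $J_\ell(a)$ be the Jacobian of $G\circ T_L\circ\dots\circ T_\ell$ at $T_{\ell-1}\circ\dots\circ T_1(\mathbf e_a)$. The *observation matrix* $\mathcal O_t$ has one block row for each token and $t$ block columns:
$$\mathcal O_t[a,j]=\sum_{\ell=1}^{L}J_\ell(a)\,A_\ell\,E_{\ell-1,j-1},\qquad 1\le j\le t. \tag{3}$$
Column $j$ adds up the routes that reach the logits in $j$ attention hops.

**Theorem 2** (State necessary at a given precision)**.** *Let $1\le t\le L$ and $t<\tau$. If $\mathcal O_t$ has rank $td$, then*
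$$D(\varepsilon)\ge(t-o(1))\,dh,\qquad 
\mathrm{Bits}(\varepsilon)\ge\Big(\sum_{j=1}^{t}(\tau-j)-o(1)\Big)\,dh\log_2w. \tag{4}$$

The exact reconstruction for C3P follows one continuation and crosses all $L$ layers by attention. Here that route has sensitivity $O(w^{-L})$, even for the newest input. We instead vary the last token of continuations of length at most $h$, which separates routes with different numbers of hops.

The proof adds $o(h)$ coordinates, including the block moments, to an arbitrary encoding. Two small prompts that agree on them differ through a nearly linear triangular system. Its determinant is large enough that only $o(h)$ directions are poorly observed, and the added coordinates fix those as well. Window $j$ is then recoverable to accuracy about $w^j\varepsilon$ (Appendix B).

**Generic weights.** The rank condition holds typically whenever the layers have enough value coordinates in total.

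**Proposition 3** (Generic rank)**.** *Suppose $d\ge2$, $d_{\rm ff}\ge d$, the vocabulary has at least $\max(d,L)$ tokens, and $td\le Ld_{\rm kv}$. Then $\mathcal O_t$ has rank $td$ for Lebesgue-almost every choice of weights and embeddings.*

**Corollary 1** (The precision staircase)**.** *Let $\tau>0$ be a noninteger and $t=\min(L,\lfloor\tau\rfloor)$. Under the size conditions of Proposition 3, both bounds in (2) are asymptotic equalities for almost every decoder.*

This combines Theorems 1 and 2 with Proposition 3; for $t=0$, Theorem 1 alone suffices.

When $d_{\rm kv}=d$, the corollary covers every step. For long horizons, the dimension is then asymptotic to the exact value $L\rho d$ when $\tau>L$, and is at least a window's worth smaller when $\tau<L$. **The whole cone becomes an information boundary only at about $L\log_2w$ bits of logit precision.** For 32 layers and $d_{\rm kv}=d/4$, the corollary covers the first eight steps.

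## 4 Related Work

**Exact states.** Anonymous (2027) is the closest work and supplies the notion of a finite-horizon sufficient state. Alvarez (2026) determines exact continuous state dimensions for kernel attention. In our law, the horizon effect from the single-layer theorem for C3P and the depth effect from its multilayer theorem appear as two factors.

**Approximate states.** Haris & Onak (2025), Chen et al. (2026), and Haverbeck et al. (2026) bound the memory needed to approximate attention outputs. Our bounds concern the joint state of a whole stack, where one stored input row serves every layer. Xiao (2025) discusses the short effective reach of stacked windows, and Kim (2026) analyzes context truncation. DeepSeek-AI (2026) restores sliding-window caches approximately by replaying one window. Theorem 1 and Proposition 2 give side information under which a bounded replay has a provably small error, although distant inputs retain constant influence.

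**Techniques.** Moment expansions come from the fast Gauss transform (Greengard & Strain, 1991), and Alman & Song (2023) apply polynomial expansions to attention. Confining a window's error to a boundary block is standard in streaming (Datar et al., 2002). Proposition 2 adapts the control variates of Chen et al. (2018). The use of Borsuk–Ulam against continuous encoders follows DeVore et al. (1989). The linear analogue of our question is model reduction by Hankel singular values (Glover, 1984).

## 5 Discussion

**Bounded generation.** A horizon $H<\rho$ reduces the leading term in proportion to $H$, even with varying keys and many layers. This gives a finite-precision form of the compact states proposed for C3P.

**Scope.** Theorems 1 and 2 are asymptotic. Their constants depend on the weights and can be exponential in depth, and fixed weights make attention diffuse as $w$ grows. We do not claim that deployed models lie in this regime. The encoding also runs after a true prefill, so it reduces storage and later replay, not the first pass.

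**Remaining cases.** We have not determined the dimension at integer $\tau$, the grouped-query steps beyond $td\le Ld_{\rm kv}$, or a matching lower bound for prompts restricted to tokens.

## A UPPER-BOUND AND TRUNCATION PROOFS

**Conventions.** Unmarked norms are maximum norms. Implied constants may depend on the decoder and on fixed parameters such as $\tau$, but not on $w$, $n$, or $H$. The notation $\tilde O$ also hides powers of $\log w$, so $\theta=\tilde O(1/w)$. Put $\zeta=w^{-\tau-1}$.

### A.1 Uniform Estimates

**Lemma 1** (Layer regularity)**.** *Regard $\mathbf h_{\ell,i}$ as a function of the $w$ rows it reads. The matrices*
$$\frac{\partial\mathbf h_{\ell,i}}{\partial\mathbf h_{\ell-1,i}}\qquad\text{and}\qquad w\,\frac{\partial\mathbf h_{\ell,i}}{\partial\mathbf h_{\ell-1,m}}\quad(m\ne i)$$
*are $O(1)$ and are $O(1)$-Lipschitz in those rows. When all these rows are zero, the output is zero and the matrices equal $I+A_\ell/w$ and $A_\ell$.*

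*Proof.* The map $\mathcal N$ is bounded, and $\mathcal N$ and $T_\ell$ have bounded first and second derivatives. Each head is a quotient of two averages of $w$ terms. Each term depends on rows $i$ and $m$ only and is bounded with its first two derivatives. The denominator $Z_i=w^{-1}\sum_m e^{\mathbf q_i^\top\mathbf k_m}$ is at least $e^{-\beta}$. The bounds follow from the quotient and chain rules. Explicitly, for $m\ne i$,
$$w\,\frac{\partial\mathbf o_i}{\partial\mathbf h_{\ell-1,m}}=\frac{e^{\mathbf q_i^\top\mathbf k_m}}{Z_i}\Big[W_V+(\mathbf v_m-\mathbf o_i)\,\mathbf q_i^\top R^mW_K\Big]D\mathcal N(\mathbf h_{\ell-1,m}). \tag{5}$$
At zero, the scores vanish to second order, $D\mathcal N(0)=\epsilon_0^{-1/2}I$, and $DT_\ell(0)=I$. ∎

In particular, each layer is $O(1)$-Lipschitz, and changing $B$ rows other than row $i$ by $e$ changes output $i$ by $O(\theta e)$.

**Lemma 2** (Block moments)**.** *There is a degree $r=o(\log w)$ with the following properties. Over $O(1)$ windows and all layers and heads, there are $o(h/\log w)$ moments of degree at most $r$, each of magnitude $w^{O(1)}$. Knowing them to within $w^{-\tau-2}$ determines the summed profile of any whole blocks in one attention window to within $O(\zeta)$, for every possible query.*

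*Proof.* The degree-$r$ Taylor remainder of the exponential on $[-\beta,\beta]$ is at most $e^\beta\beta^{r+1}/(r+1)!$. This is below $\zeta$ for some $r=O(\log w/\log\log w)$. The blocks contain at most $w$ rows, so truncating (1) costs $O(\zeta)$ in total.

Since $\sum_\nu|\mathbf q^\nu|/\nu!\le e^{\|\mathbf q\|_1}=O(1)$, moment errors cost $O(w^{-\tau-2})$ per block and $O(\zeta)$ in total. There are $O(h/B)$ blocks with $O((r+1)^{d_h})$ moments each, and every moment is at most $O(1)^{r+1}$. ∎

Denominators are bounded below, so an $O(\zeta)$ profile error changes a layer output by $O(\zeta)$.

### A.2 Replay Error

*Proof of Theorem 1.* We bound the error and then count the state.

*Step 1: Errors contract across windows.* For $j\ge1$, let $e_{\ell,j}$ be the largest error of an active layer-$\ell$ row in window $j$. Let $e_{\ell,0}$ be the largest error over all continuation rows. Then $e_{0,0}=0$. If $t<L$, then $e_{\ell,t+1}=O(1)$, because true rows are bounded.

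By Lemma 2, using stored moments is equivalent, up to $O(\zeta)$, to using the true rows of whole prompt blocks. The only inexact rows read from the preceding prompt window form one trailing edge. Lemma 1 gives
$$e_{\ell,j}\le C\big(e_{\ell-1,j}+\theta\,e_{\ell-1,j+1}+\zeta\big),\qquad 0\le j\le t. \tag{6}$$
Iterating through the $L$ layers bounds every logit error by
$$O\Big(\sum_{j=1}^t\theta^je_{0,j}+\mathbf 1_{\{t<L\}}\,\theta^{t+1}+\zeta\Big). \tag{7}$$
If $t<L$, then $t+1>\tau$. The last two terms are therefore $o(\varepsilon)$.

*Step 2: Count coordinates.* Store the inputs exactly, so that $e_{0,j}=0$ for $j\le t$. The encoding is continuous and has $tdh+o(h)$ coordinates.

*Step 3: Count bits.* Round the inputs of window $j$ to accuracy $\varepsilon\theta^{-j}/\log w$. Then (7) is still $o(\varepsilon)$. As $j\le\tau$, each such coordinate takes $(\tau-j)\log_2w+O(\log\log w)$ bits. Each moment takes $O(\log w)$ bits, for a total of $o(h)$.

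Replay evaluates at most $th$ prompt positions in each layer. ∎

### A.3 Influence of the Oldest Window

*Proof of Proposition 1.* Start from the zero prompt, append a token $a$, and shift every row of window $L$ by a common vector. A dependency path to position $n+1$ makes $L$ hops, each of length at most $\rho$, with total length greater than $(L-1)\rho$. Every hop therefore has positive length, and there are $\binom{\rho-1+L}{L}$ paths.

The first $L-1$ hops have derivatives $A_\ell/w$. At position $n+1$ we have $Z=1+O(1/w)$ and $\mathbf o=O(1/w)$ in every layer. By (5), the last hop and the readout contribute $(J_L(a)A_L+o(1))/w$. The derivative of the logits in the shift thus tends to $J_L(a)A_L\cdots A_1/L!$.

This matrix is analytic in the weights. It is nonzero when $\mathbf e_a=0$, all $T_\ell$ are the identity, and all $A_\ell$ equal one projection not annihilated by $W_U$. It is therefore nonzero almost everywhere. By Lemma 1, the derivative is $O(1)$-Lipschitz in the shift, so a small constant shift changes a logit by a constant. ∎

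### A.4 Sampled Replay

*Proof of Proposition 2.* Replay all rows of windows $1,\dots,t$, with zero rows in window $t+1$. For a replayed query $\hat{\mathbf q}$, let $\phi_m=e^{\hat{\mathbf q}^\top\mathbf k_m}(1,\mathbf v_m)$ use the true row $m$, and let $\hat\phi_m$ use the replayed row. Let $\chi_m$ indicate that prompt row $m$ was sampled in this layer, and set $\chi_m=0$ on continuation rows. Estimate the denominator and numerator by
$$\frac1w\sum_m\Big[\hat\phi_m+\frac wK\chi_m(\phi_m-\hat\phi_m)\Big].$$
Raise the denominator to $e^{-\beta}$ if it is smaller, which cannot increase its error.

Condition on the samples of lower layers. The prompt part of the estimate is unbiased for the prompt part of $w^{-1}\sum_m\phi_m$, with variance at most $(Kw)^{-1}\sum_m\|\phi_m-\hat\phi_m\|_2^2$. Let $e_{\ell,j}$ now denote the largest root-mean-square Euclidean row error. We obtain
$$e_{\ell,j}\le C\big(e_{\ell-1,j}+K^{-1/2}e_{\ell-1,j+1}\big).$$
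Here $C$ is built from bounds and Lipschitz constants for $\mathcal N$, $T_\ell$, $\phi$, and the quotient, all polynomial in the stated parameters. The inputs in windows $j\le t$ are exact, and $e_{\ell,t+1}\le CL$. Iterating, applying the readout, and enlarging $C$ proves the claim. ∎

## B LOWER-BOUND PROOFS

In Appendices B.1–B.3, assume the hypotheses of Theorem 2. It suffices to prove (4) along sequences of $w$ for which $R^{-\rho}$ converges, since every sequence has such a subsequence. Fix $\eta>0$ and $0<\sigma<\min\{1/2,(\tau-t)/4\}$, and put $\delta=w^{-2\sigma}$.

### B.1 Probing an Expiring Row

Fix a token $b$. We call the continuation $bb\cdots$ the *trunk*. A *probe* at offset $p\le h$ is the last token of a continuation $b^{p-1}a$. Choose $td$ independent rows of $\mathcal O_t$. Each names a token and a logit coordinate. Let $Y_p\in\mathbb R^{td}$ collect the corresponding probe logits at offset $p$.

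Regard $Y_p$ as a function of its *context rows*: the rows of layers $0,\dots,L-1$ at the $\rho$ preceding positions, treated as independent variables. By Lemma 1 and the chain rule, $w$ times its derivative in any one context row is bounded and $O(1)$-Lipschitz. The *reference run* is the zero prompt followed by the trunk. For $p'\ge p$, define a $td\times td$ matrix by
$$M_{pp'}(\mathbf y_1,\dots,\mathbf y_t)=\sum_{\ell=1}^L\frac{\partial Y_p}{\partial\mathbf h_{\ell-1,(1,p')}}\bigg|_{\rm ref}\ \sum_{j=1}^tE_{\ell-1,j-1}\,\mathbf y_j. \tag{8}$$
Its entries are $O(1/w)$.

**Lemma 3** (Most offsets are observable)**.** *There is $c>0$ such that, for all large $w$, $|\det(wM_{pp})|\ge c$ on a set $P\subseteq\{1,\dots,h\}$ that is a union of $O(1)$ intervals and has size at least $(1-\eta)h$.*

*Proof.* We show that $wM_{pp}$ approaches an analytic function of $p/w$ that is invertible at zero.

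*Step 1: Average the rotations.* Let $\Gamma$ be the closure of the group generated by $R$, and put $\Phi(\mathbf q,\mathbf k)=\int_\Gamma e^{\mathbf q^\top g\mathbf k}\,dg$, with Haar probability measure. This function is entire and is positive on real arguments.

A minimal rotation of a compact group is uniquely ergodic. Hence averages of a continuous function over long runs of consecutive powers of $R$ converge to its Haar integral, uniformly in the starting power (Walters, 1982, Section 6.5). By equicontinuity, the convergence for $e^{\mathbf q^\top g\mathbf k}$ and its $\mathbf q$-derivative is also uniform over bounded $\mathbf q,\mathbf k$.

*Step 2: Take the limit of the reference run.* We claim that in each layer, the trunk and probe rows at offset $p$ are uniformly within $o(1)$ of real-analytic functions of $s=p/w\in[0,1]$. This holds in layer 0, where they are constant.

Assume it for layer $\ell-1$, and let $\mathbf k(u),\mathbf v(u)$ be the limiting unrotated trunk keys and values of a head in layer $\ell$. The attention window contains $w-p$ zero prompt rows, $p-1$ trunk rows, and the query's own row. Split the trunk rows into runs of length $\lceil\sqrt w\rceil$ and apply Step 1. As a function of the unrotated query $\mathbf q$, the profile of the window converges uniformly, together with its first derivative, to
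$$(1-s)(1,0)+\int_0^s\Phi(\mathbf q,\mathbf k(u))\,(1,\mathbf v(u))\,du. \tag{9}$$
This is analytic in $(s,\mathbf q)$ and has a positive first coordinate. The claim follows for layer $\ell$.

*Step 3: Take the limit of the derivative.* The oldest row $(1,p)$ is zero. For an unrotated probe query $\mathbf q$, formula (5) becomes
$$\epsilon_0^{-1/2}Z^{-1}\big[W_V-\mathbf o\,\mathbf q^\top R^{-\rho}W_K\big].$$
Higher layers pass this change up the probe position through its residual path and query, and their derivatives converge by Step 2. The probe's own key and value contribute $O(1/w)$ to these derivatives. Since $R^{-\rho}$ converges, $wM_{pp}=\Lambda(p/w)+o(1)$ uniformly, with $\Lambda$ analytic on $[0,1]$.

At $s=0$, the profile (9) is $(1,0)$ for every query. Thus $Z=1$, $\mathbf o=0$, and the probe passes through $T_1,\dots,T_L$ alone. The scaled derivative in $\mathbf h_{\ell-1,(1,p)}$ is then $J_\ell(a)A_\ell$. Comparing (3) with (8), $\Lambda(0)$ consists of the chosen rows of $\mathcal O_t$ and is invertible.

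*Step 4: Remove the zeros.* The function $\det\Lambda$ has finitely many zeros, all positive. Delete each $p$ for which $p/w$ is within a small fixed $\kappa$ of a zero. At most $O(\kappa w+1)$ offsets are deleted, and none is deleted unless $h=\Omega(w)$. For small enough $\kappa$, this is at most $\eta h$. The determinant is bounded below on the remaining offsets. ∎

From now on this $P$ is the set of active offsets. Form blocks as in Section 2.2. There are still $O(h/B)$ of them, so Lemma 2 applies.

### B.2 Stable Reconstruction

Let $\mathcal X$ be the set of prompts with entries in $[-\delta,\delta]$ that vanish outside the active positions of windows $1,\dots,t$. It is a cube of dimension $N=td|P|$. Write $x_j$ for the active rows of window $j$.

**Lemma 4** (One factor of $w$ per window)**.** *There is a continuous map $\Sigma$ on $\mathcal X$ with $o(h)$ coordinates, each of magnitude $w^{O(1)}$, such that the following holds for large $w$. If $x,x'\in\mathcal X$ satisfy $\|\Sigma(x)-\Sigma(x')\|\le w^{-\tau-2}$ and their probe logits differ by at most $2\varepsilon$, then*
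$$\|x_j-x'_j\|\le w^{\,j+2\sigma-\tau},\qquad 1\le j\le t. \tag{10}$$

*Proof.* The first part of $\Sigma$ lists the moments of Lemma 2 in windows $0,\dots,L$, for the prompt followed by the trunk. Step 4 adds a second part.

Let $\Delta_{\ell,j}$ be the difference between the two runs on the active layer-$\ell$ rows of window $j$. Put $\xi_j=\Delta_{0,j}$, which vanishes for $j=0$ and $j>t$, and set
$$\gamma=\max_{1\le j\le t}w^{1-j}\|\xi_j\|.$$
All rows of both runs lie within $O(\delta)$ of the reference run.

*Step 1: Bound the differences.* Compare an active output in the two runs by first changing its edges and then its whole blocks. The second change costs $O(\zeta)$ by Lemma 2. Hence the norms $\|\Delta_{\ell,j}\|$ satisfy the recurrence (6), and induction on $\ell$ gives
$$\|\Delta_{\ell,j}\|=\tilde O(w^{j-1}\gamma+\zeta),\qquad j\ge0. \tag{11}$$

*Step 2: Linearize the prompt layers.* Define the trailing-edge sum
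$$(U\xi)_p=\frac1w\sum_{p'\ge p,\ p'\text{ in the block of }p}\xi_{p'}.$$
Then $\|U\|\le\theta$, and taking adjacent differences shows $\|U^{-1}\|\le2w$.

Let $j\ge1$, and integrate the derivative along the segment that changes the edges. All rows on this segment are $O(\delta)$. By Lemma 1, the derivative is $I+O(\delta+1/w)$ in the output's own row and $(A_\ell+O(\delta))/w$ in every other row. Therefore
$$\Delta_{\ell,j}=\Delta_{\ell-1,j}+A_\ell U\Delta_{\ell-1,j+1}+O\big((\delta+\theta)\|\Delta_{\ell-1,j}\|+\delta\theta\|\Delta_{\ell-1,j+1}\|+\zeta\big).$$
By (11) and $\theta=O(\delta)$, the remainder is $\tilde O(\delta w^{j-1}\gamma+\zeta)$. The matrices $A_\ell$ act within rows and commute with $U$. Induction with $E_{\ell,k}=E_{\ell-1,k}+A_\ell E_{\ell-1,k-1}$ gives
$$\Delta_{\ell,j}=\sum_{k\ge0}E_{\ell,k}U^k\xi_{j+k}+\tilde O(\delta w^{j-1}\gamma+\zeta). \tag{12}$$
Set $y=(U^{j-1}\xi_j)_{j\le t}\in\mathbb R^N$. This is a linear function $y(x-x')$ of the prompt difference, and $\gamma\le2^t\|y\|$.

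*Step 3: Linearize the probes.* Compare $Y_p$ in the two runs in the same way. Whole blocks contribute $O(\zeta)$. The trunk rows in the leading edge contribute $\theta\cdot\tilde O(\gamma/w+\zeta)$, by (11) with $j=0$. On the trailing edge, each derivative is within $O(\delta/w)$ of its reference value, and the row differences are given by (12) with $j=1$. Thus
$$Y(x)-Y(x')=My+\tilde O(\delta\gamma/w+\zeta). \tag{13}$$
Here $Y=(Y_p)_{p\in P}$. The $N\times N$ matrix $M$ has entries $M_{pp'}$ for $p'\ge p$ in the same block and is zero elsewhere. It does not depend on $x$ or $x'$.

*Step 4: Fix the poorly observed directions.* The matrix $wM$ is a direct sum of matrices of size $O(B)$ with bounded entries, so its singular values are at most $CB$, with $C\ge1$. It is block triangular, so Lemma 3 gives $|\det(wM)|\ge c^{|P|}$. If $k$ singular values are below $w^{-\sigma}$, then
$$c^{|P|}\le w^{-\sigma k}(CB)^N,\qquad\text{so}\qquad k=O\Big(\frac{h\log\log w}{\log w}\Big)=o(h).$$
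Choose orthonormal right singular vectors $f_1,\dots,f_k$ for these values, each supported on one block. Append the linear functions $\langle f_i,y(x)\rangle$ to $\Sigma(x)$. On a single block, Euclidean and maximum norms differ by a factor $\tilde O(1)$. Applying the singular value decomposition block by block gives
$$\|y\|=\tilde O\big(w^{1+\sigma}\|My\|+w^{-\tau-2}\big).$$

*Step 5: Absorb the remainder.* Combining this with (13) and $\gamma\le2^t\|y\|$ yields
$$\gamma=\tilde O\big(w^{1+\sigma}\varepsilon+w^\sigma\delta\,\gamma\big).$$
Since $w^\sigma\delta=w^{-\sigma}$, the second term is at most $\gamma/2$ for large $w$. Hence $\gamma\le w^{1+2\sigma-\tau}$, which is (10). ∎

### B.3 Dimension and Bit Counts

*Proof of Theorem 2.* Probe continuations have length at most $h\le H$. Two prompts with the same $\varepsilon$-sufficient encoding therefore have probe logits within $2\varepsilon$.

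*Step 1: Continuous encodings.* Suppose the encoding and $\Sigma$ together have fewer than $N$ coordinates. By the Borsuk–Ulam theorem, they agree at some antipodal pair $x,-x$ on the boundary of $\mathcal X$. Lemma 4 gives $2w^{-2\sigma}\le w^{t+2\sigma-\tau}$, contradicting $4\sigma<\tau-t$. Hence
$$D(\varepsilon)\ge N-o(h)\ge(1-\eta)\,tdh-o(h).$$

*Step 2: Binary encodings.* Partition $\mathcal X$ according to the encoding and to the cell of side $w^{-\tau-2}$ containing $\Sigma(x)$. There are at most $2^{\mathrm{Bits}(\varepsilon)}w^{o(h)}$ classes. By Lemma 4, each lies in a box whose sides in window $j$ have length $2w^{j+2\sigma-\tau}$. These boxes cover a cube of side $2w^{-2\sigma}$. Comparing volumes gives
$$\mathrm{Bits}(\varepsilon)\ge d|P|\sum_{j=1}^t(\tau-j-4\sigma)\log_2w-o(h\log w).$$

Letting $\eta$ and $\sigma$ tend to zero proves (4). ∎

### B.4 Generic Rank

*Proof of Proposition 3.* The minors of $\mathcal O_t$ are analytic in the weights, so one example of rank $td$ suffices. By (3), $\mathcal O_t$ is the composition of
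$$(\mathbf y_j)_j\mapsto(\mathbf z_\ell)_\ell=\Big(\sum_jA_\ell E_{\ell-1,j-1}\mathbf y_j\Big)_\ell\qquad\text{and}\qquad(\mathbf z_\ell)_\ell\mapsto\Big(\sum_\ell J_\ell(a)\mathbf z_\ell\Big)_a.$$
The two maps depend on disjoint sets of weights. We make each injective.

*Step 1: Attention weights.* Split the $d$ coordinates into $d/d_{\rm kv}$ groups of size $d_{\rm kv}$, and assign $t$ layers to each group. In those layers, let $A_\ell$ be the projection onto the group, realized with one query head for each key/value head. Set $A_\ell=0$ in the remaining layers.

For the $m$-th layer of a group, $\mathbf z_\ell$ is the projection of $\sum_j\binom{m-1}{j-1}\mathbf y_j$. These coefficients form a unitriangular $t\times t$ matrix, so the first map is injective.

*Step 2: Feed-forward weights.* Choose $W_U$ of rank $d$, so that $DG$ is injective everywhere. For tokens $a=1,\dots,L$, take $\mathbf e_a=(1,a,0,\dots,0)$. Put $\mathbf u_\ell=(\ell+\tfrac12,-1,0,\dots,0)$. Then $\mathbf u_\ell^\top\mathbf e_a$ is positive for $a\le\ell$ and negative otherwise.

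Let $T_L$ be the identity. For $\ell<L$, consider first
$$T_\ell(\mathbf y)=\mathbf y+\kappa\,(\mathbf u_\ell^\top\mathbf r)_+\,\mathbf r,\qquad \mathbf r=\mathcal N(\mathbf y).$$
For small $\kappa>0$, each token's trajectory stays near its embedding and every $DT_\ell$ along it is invertible. Along the trajectory of $a$, the matrix $DT_\ell-I$ is zero if $a>\ell$. If $a\le\ell$, it equals $\kappa[(\mathbf u_\ell^\top\mathbf r)I+\mathbf r\mathbf u_\ell^\top]D\mathcal N$, which is invertible.

Suppose $\sum_\ell J_\ell(a)\mathbf z_\ell=0$ for all $a$, and put $\mathbf s_\ell=\mathbf z_1+\dots+\mathbf z_\ell$. Summation by parts gives
$$J_L(a)\,\mathbf s_L+\sum_{\ell=a}^{L-1}J_{\ell+1}(a)\,(DT_\ell-I)\,\mathbf s_\ell=0.$$
Taking $a=L,L-1,\dots,1$ in turn shows that every $\mathbf s_\ell$ vanishes. The second map is therefore injective.

Finally, replace $(\mathbf u_\ell^\top\mathbf r)_+$ by $\lambda^{-1}\mathrm{SiLU}(\lambda\mathbf u_\ell^\top\mathbf r)$. The resulting map is a gated block with $d$ hidden units. As $\lambda\to\infty$, it converges with its derivative near the trajectories, so injectivity persists for large $\lambda$. ∎
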